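# The Number of Expert Labels Needed for Efficient Learning with Bounded Instance- and Label-dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard remedy for Bounded Instance- and Label-dependent label Noise (BILN) is to distill reliable examples from the noisy sample and have an expert relabel a few of the others. In this paper, we determine how many expert labels a polynomial-time learner of linear classifiers needs. With dimension $d$, noise bound $\rho$ and target error $\epsilon$, the answer is about $\rho d/\epsilon$, even when noisy examples are free. We give an algorithm that achieves this bound up to logarithmic factors. We then prove lower bounds against all efficient learners, assuming that Learning with Errors (LWE) is hard. Under subexponential LWE, the bounds match up to polylogarithmic factors for $\epsilon\le\rho/\mathrm{polylog}(d)$. They match up to $d^{o(1)}$ all the way to an explicit error threshold, above which no expert is needed. Finally, we determine the exact purity of the distilled examples that can be collected in polynomial time.

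## 1 Introduction

Large training sets are usually labeled by cheap and unreliable sources. Reliable labels can often be bought too, but only in small numbers, since each costs the time of an expert. The hope is that the noisy labels do most of the work and that a handful of expert labels repair what they get wrong.

Whether this hope is justified depends on the noise. Under *random classification noise* (RCN), or *class-conditional noise* (CCN) with known rates, linear classifiers can be learnt in polynomial time without an expert (Blum et al., 1998). Cheng et al. (2020) studied the more realistic BILN model, in which the flip rate varies with the instance and only its upper bounds are controlled. Their algorithm collects *distilled examples*, whose labels agree with the Bayes optimal classifier, and sends a few of the remaining examples to an expert. Their experiments use between 3 and 20 expert labels. Their analysis leaves two questions open: how many expert labels are needed, and how well can distillation be done efficiently?

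In this paper, we answer both questions for linear classifiers under arbitrary instance distributions. Let $\rho$ and $\underline\rho$ be the larger and the smaller of the noise bounds of the two classes, and put

$$\epsilon^*=\min\Big\{\frac12,\ \frac{\rho}{1-\underline\rho}\Big\}.$$

Table 1 shows the results for linearly separable clean data.

**Table 1: Expert Labels Needed for Clean Error $\epsilon$ (with $\rho+\underline\rho<1$)**

| Setting | Expert labels |
|---|---|
| CCN, polynomial time | $0$ |
| BILN, unlimited time | $0$ |
| BILN, polynomial time, $\epsilon>\epsilon^*$ | $0$ (Proposition 1) |
| **BILN, polynomial time, $\epsilon<\epsilon^*$** | **about $\rho d/\epsilon$ (Theorems 1 and 2)** |
| Noisy labels discarded | about $d/\epsilon$ |

An ordinary training set has about $d/\epsilon$ examples, of which up to about $\rho d/\epsilon$ are mislabeled. In the worst case, the expert must therefore supply about as many labels as it would take to correct all of them. At any constant noise level, and for small $\epsilon$, free noisy labels save an efficient learner at most a polylogarithmic factor. The lower bound is our main result. It allows adaptive queries, arbitrary output classifiers and known noise bounds.

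**Related Works:** Many methods select likely clean examples (Northcutt et al., 2017; Han et al., 2018) or exploit a small trusted set (Hendrycks et al., 2018). Zhu et al. (2026) combined distillation with expert labels and proved nonparametric risk bounds. Zhang & Chaudhuri (2015) analyzed active learning from a weak and a strong labeler. These works do not give computational lower bounds on the number of trusted labels.

For separable data and noise bounds below $1/2$, BILN is a class-dependent form of Massart noise (Massart & Nédélec, 2006). Diakonikolas et al. (2019; 2021) gave efficient learners whose error on the *noisy* labels approaches the noise bound $\eta$. Diakonikolas & Kane (2022) and Nasser & Tiegel (2022) proved statistical query lower bounds. The work closest to ours is Diakonikolas et al. (2022), who showed under subexponential LWE that error below a small constant multiple of $\eta$ is hard to achieve. None of these lower bounds allows an expert. The obstacle is that a reduction does not know the target, yet must answer the learner's queries.

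For active learning from unlabeled data, Dasgupta (2005) showed that finding a rare class can cost $1/\epsilon$ queries. Diakonikolas et al. (2024) proved a lower bound of nearly $d/\epsilon$ for pools of polynomial size. These arguments are information-theoretic. They cannot apply here, because the noisy labels already determine the target.

Our construction borrows several ideas. Encoding a bit as a shift of an LWE sample is due to Regev (2009). Mixing lattices of slightly different spacings, and then applying a polynomial feature map, comes from Diakonikolas & Kane (2022). Removing thin transition zones to absorb the LWE error comes from Diakonikolas et al. (2022). We add a construction with adjustable degree and an asymptotically exact noise bound, and a way to simulate the expert without the secret. Our algorithm uses standard multiplicative reweighting (Clarkson, 1995; Freund, 1995). Awasthi et al. (2017) earlier interleaved boosting with label verification in a crowdsourcing model.

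**Organization:** Sec. 2 defines the problem and the hardness assumption. Sec. 3 presents the algorithm and the lower bounds, and Sec. 4 concludes. Complete proofs are in the supplementary material that follows the references.

## 2 Problem Setup

Let $\mathbf X\in\mathbb R^d$ be an instance, $Y\in\{\pm1\}$ its clean label and $\widetilde Y$ its noisy label. Coordinates are rationals with $O(d)$ bits; the algorithms also work for longer inputs, in time polynomial in their length. The noise rate is $\rho_y(\mathbf x)=P(\widetilde Y=-y\mid \mathbf X=\mathbf x,Y=y)$.

**Assumption 1 (BILN).** There are $\rho_+,\rho_-<1$ such that, for all $\mathbf x$,
$$\rho_{+1}(\mathbf x)\le\rho_+,\qquad \rho_{-1}(\mathbf x)\le\rho_-,\qquad \rho_{+1}(\mathbf x)+\rho_{-1}(\mathbf x)<1.$$

We write $\rho=\max(\rho_+,\rho_-)$ and $\underline\rho=\min(\rho_+,\rho_-)$. Throughout, the Bayes optimal classifier $g^*$ of the clean distribution is a halfspace, and $R^*=P(Y\ne g^*(\mathbf X))$. The problem is *separable* if $R^*=0$. In that case only one of the two rates matters at each $\mathbf x$, and we set the other to zero.

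The *error* of a classifier $h$ is
$$\mathrm{err}(h)=P(h(\mathbf X)\neq g^*(\mathbf X)).$$
It bounds the excess clean risk, and it equals the clean risk in the separable case.

A *$(T,Q)$-learner* runs in time $T$ and draws as many noisy examples as it has time for. It may adaptively ask the expert for $g^*(\mathbf x)$ at any instance it has drawn. On every admissible problem it asks at most $Q$ such queries in expectation. Its output is a circuit, possibly randomized. The learner *attains error $\epsilon$* if $\mathrm{err}(h)\le\epsilon$ with probability at least $2/3$ on every separable problem with the given noise bounds. We take $\epsilon<1/2$ and, by padding, $T\ge d/\epsilon$.

Our lower bounds use LWE with a binary secret. Fix a modulus $q=\mathrm{poly}(n)$ and an efficiently samplable error distribution on the integers in $[-B,B]$, where $(B+n)/q\le n^{-5}$. Given a secret $\mathbf s'\in\{\pm1\}^{n-1}$, an *LWE sample* is
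$$(\mathbf a,z),\qquad \mathbf a\text{ uniform in }\mathbb Z_q^{n-1},\qquad z=\langle\mathbf a,\mathbf s'\rangle+\text{error}\pmod q.$$
LWE is *$S(n)$-hard* if the following holds for every constant $\gamma>0$ and all large $n$. No circuit of size $S(n)$ distinguishes, with advantage $\gamma$, independent samples sharing a uniformly random secret from independent uniform pairs.

**Assumption 2 (LWE).** For some such modulus and error distribution, LWE is either

- *polynomially hard*, meaning $n^C$-hard for every $C$; or
- *$c$-subexponentially hard*, meaning $2^{n^c}$-hard, where $0<c<1$.

Each result says which version it uses. These statements follow from the corresponding standard LWE assumptions with polynomial modulus and Gaussian errors, up to logarithmic losses in the dimension (Micciancio, 2018; Gupte et al., 2022). Diakonikolas et al. (2022) assume subexponential hardness for every $c<1$.

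## 3 Learning with BILN and an Expert

Sec. 3.1 gives our algorithm, and Sec. 3.2 describes what is possible without the expert. Sec. 3.3 constructs hard problems, and Sec. 3.4 derives the lower bound. Sec. 3.5 applies the same construction to distillation.

### 3.1 Labeling Noisy Examples Actively

Under BILN with $\rho\le 1/2$, every instance receives its Bayes label with probability at least $1/4$. It is therefore enough to fit the examples that are already distilled. Algorithm 1 boosts on this unknown subset. It checks only the examples that boosting selects, and it pays for each mislabeled example at most once.

> **Algorithm 1: Boosting on Distilled Examples**
>
> **Input:** a noisy sample $\{(\mathbf x_i,\tilde y_i)\}_{i=1}^N$, the number of rounds $J$, the batch size $M$.
>
> 1. Set $w_i\gets1$ for all $i$.
> 2. **For** $r=1,\dots,J$:
>    1. Start with an empty batch.
>    2. Until the batch has $M$ entries, draw $i$ with probability proportional to $w_i$ and query $g^*(\mathbf x_i)$. If it equals $\tilde y_i$, append the example to the batch. Otherwise set $w_i\gets0$, and abort if all weights are zero.
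>    3. Find a halfspace $h_r$ consistent with the batch by linear programming.
>    4. Double $w_i$ for every $i$ with $h_r(\mathbf x_i)\ne\tilde y_i$.
> 3. Output the majority vote of $h_1,\dots,h_J$.

**Theorem 1.** *Under Assumption 1, a $\mathrm{poly}(d/\epsilon)$-time learner achieves $\mathrm{err}(h)\le\epsilon$ with probability at least $2/3$, using in expectation*
$$O\Big(\Big(1+\frac{\rho+R^*}{\epsilon}\Big)\,d\,\log^2\frac d\epsilon\Big)$$
*expert labels. It needs to know only whether $\rho\le1/2$.*

The theorem does not require separability. In the separable case with $\epsilon\le\epsilon^*$, the bound is $\widetilde O(\rho d/\epsilon)$, because $\epsilon^*\le2\rho$.

### 3.2 Learning Without the Expert

We use the following known result.

**Lemma 1** (Diakonikolas et al., 2021). *Suppose the labels of a halfspace are flipped with instance-dependent probabilities at most $\eta<1/2$. For any $\zeta>0$, one can find a classifier $h$ with $P(h(\mathbf X)\ne\widetilde Y)\le\eta+\zeta$, with high probability, in time polynomial in $d$, $1/\zeta$ and the bit length.*

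Equalizing the two noise bounds gives a direct consequence.

**Proposition 1.** *If $\epsilon^*<1/2$, then for every $\zeta>0$ a $\mathrm{poly}(d/\zeta)$-time learner attains error $\epsilon^*+\zeta$ with no expert labels.*

For fixed bounds with $\rho_++\rho_-<1$, equalization followed by empirical risk minimization attains *any* error $\epsilon$ from $\mathrm{poly}(d/\epsilon)$ noisy examples (Massart & Nédélec, 2006). A lower bound on expert labels in this range must therefore rest on a computational assumption.

### 3.3 Hiding a Bit in a Linear Classifier

The next lemma encodes a bit $m$ as a point. The encodings of $0$ and $1$ are computationally indistinguishable. A low-degree polynomial nevertheless recognizes some encodings of $1$. Every point that it does not recognize is almost as likely to be produced from $0$ as from $1$, or more likely.

**Lemma 2.** *Let $n$ be large and let $1\le W\le n$ be an integer. There is a $\mathrm{poly}(n)$-time sampler that maps a bit $m$ and $n$ pairs in $\mathbb Z_q^{n-1}\times\mathbb Z_q$ to a point of $[-1,1]^n$ with $O(\log n)$-bit coordinates. Up to total variation distance $2^{-n}$, its output has*

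- *a law that does not depend on $m$, if the pairs are uniform;*
- *a law $P_m$, depending on the secret, if the pairs are LWE samples.*

*For every secret there is a polynomial of degree at most $4W+4$, nonzero on the supports of $P_0$ and $P_1$, whose sign $f$ satisfies:*

1. *$P_0(f=+1)=0$.*
2. *$P_1(\mathbf x)\le K\,P_0(\mathbf x)$ whenever $f(\mathbf x)=-1$, where $1\le K=1+o(1)$.*
3. *$P_1(f=+1)\ge\mu$. One may always take $\mu=1/(5\sqrt n)$, and one may take $\mu=1-o(1)$ if $W\ge\sqrt n\ln^2n$.*

*The $o(1)$ terms depend only on $n$.*

We place many independent copies of this construction side by side. Put $d_0=(n+1)^{4W+4}$, assume $d_0\le d$, and let $k=\lfloor d/d_0\rfloor$. Choose $k$ disjoint *blocks* of $d_0$ coordinates. Let $\Phi_j(\mathbf x)\in\mathbb R^d$ list all monomials of $\mathbf x$ of degree at most $4W+4$ in block $j$, with zeros elsewhere. Block $j$ has its own secret, and hence its own $P^j_0$, $P^j_1$ and $f_j$.

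Given parameters $\pi,r_0,r_1$, a noisy example is generated as follows.

1. Draw a uniform block $j$ and an independent bit $m$ with $P(m=1)=\pi$.
2. Draw $\mathbf x\sim P^j_m$, and set $\mathbf X=\Phi_j(\mathbf x)$ and $Y=f_j(\mathbf x)$.
3. Set $\widetilde Y=2m-1$, and flip it with probability $r_m$.

Concatenating the coefficient vectors of the $k$ polynomials shows that this problem is separable.

**Lemma 3.** *If $K\pi\le1$ and $r_0+r_1\le1$, then for every choice of secrets,*
$$\rho_{+1}(\cdot)\le r_1,\qquad \rho_{-1}(\cdot)\le K\pi(1-r_1)+(1-K\pi)r_0 .$$

### 3.4 Bounding the Number of Expert Labels from Below

By Lemma 2, the expert's answer is $-1$ whenever $m=0$. A reduction knows $m$, so it can play the expert in a block until the learner first queries an example with $m=1$. Until then, the only usable information about $m$ is the noisy label. Each query thus finds $m=1$ with probability at most about
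$$\theta=\max_y P(m=1\mid\widetilde Y=y).$$
The learner must pay about $1/\theta$ queries per block, and success in one block is of no help in another.

To make this precise, let $h$ be a randomized circuit with at most nine possible outputs. We say that $h$ *breaks* block $j$ if the laws of $h(\Phi_j(\mathbf x))$ under $P_0^j$ and $P_1^j$ are more than $1/n$ apart in total variation.

**Proposition 2.** *There is a constant $C_0$ with the following property. Fix $\gamma\in(0,1/8)$, let $n$ be large, and let $d\le T\le2^{n/2}$. Suppose that no circuit of size $(Tn)^{C_0}$ has advantage $\gamma$ against LWE. If a $(T,Q)$-learner has $Q\le\gamma^2k/\theta$, then for some choice of secrets its output breaks at most $8\gamma k$ blocks with probability at least $1/2$.*

When $\pi$ is of order $\epsilon/\mu$ and $r_0$ is of order $\rho$, the quantity $1/\theta$ is of order $\mu\rho/\epsilon$. This leads to our main theorem. The noise bounds in it may depend on $d$.

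**Theorem 2.** *Suppose that a $(T,Q)$-learner attains error $\epsilon$ in dimension $d$. Fix constants $C>0$ and $\zeta\in(0,1)$, and let $d$ be sufficiently large.*

*(a) Suppose LWE is polynomially hard. If $T\le d^C$ and $\epsilon\le\rho\,d^{-\zeta}$, then*
$$Q\ge\frac{\rho\,d^{1-\zeta}}{\epsilon}.$$

*(b) Suppose LWE is $c$-subexponentially hard for some $c>0$, and put $A=19/c$. If $(\ln T)^A\le\min\{d,\rho/\epsilon\}$, then*
$$Q\ge\frac{\rho\,d}{\epsilon\,(\ln T)^A}.$$

*(c) Suppose LWE is $c$-subexponentially hard for some $c>1/2$. If $T\le d^C$ and $\epsilon\le(1-\zeta)\epsilon^*$, then*
$$Q\ge\frac{\rho\,d^{1-\zeta}}{\epsilon}.$$

Theorem 1 and part (b) immediately give the following.

**Corollary 1.** *Suppose LWE is $c$-subexponentially hard for some $c>0$, and $d^{-O(1)}\le\epsilon\le\rho/(\ln d)^{A+1}$. Then the number of expert labels needed to attain error $\epsilon$ in polynomial time is $\widetilde\Theta(\rho d/\epsilon)$.*

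Part (b) also limits slower learners: the saving is at most polylogarithmic in the running time.

Part (c) and Proposition 1 show that the requirement jumps at $\epsilon^*$, from zero to $d^{1-o(1)}$. A budget of $d^{0.99}$ expert labels therefore gives the same limiting worst-case error as no expert at all. If $\rho_+=\rho_-\ge1/3$, that error is $1/2$.

### 3.5 Collecting Distilled Examples in Polynomial Time

A *selector* is a randomized circuit $\sigma(\mathbf x,\tilde y)\in\{+1,-1,\perp\}$. It either assigns a label to a noisy example or discards it. Its *coverage* is $P(\sigma\ne\perp)$, and its *impurity* is $P(\sigma\ne g^*(\mathbf X)\mid\sigma\ne\perp)$. Define
$$\iota^*=\frac{\rho_+\rho_-}{\rho_+\rho_-+(1-\rho_+)(1-\rho_-)}.$$

**Theorem 3.** *Fix $\rho_+,\rho_->0$ with $\rho_++\rho_-<1$, fix $\zeta\in(0,1)$, and consider separable problems.*

*(a) A polynomial-time algorithm with no expert labels outputs, with high probability, a selector with impurity at most $\iota^*+\zeta$. Its coverage is at least a positive constant depending only on $\rho_\pm$.*

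*(b) Suppose LWE is $c$-subexponentially hard for some $c>1/2$. If a polynomial-time algorithm achieves coverage at least $\zeta$ and impurity at most $\iota^*-\zeta$ with probability at least $2/3$, then $Q\ge d^{1-\zeta}$ for all large $d$.*

For example, let $\rho_+=\rho_-=1/4$. Given the exact noisy posterior, the rule of Cheng et al. (2020, Corollary 1) distills every example of a separable problem without error. Without an expert, the best impurity that an efficient method can guarantee at constant coverage is $1/10$.

## 4 Conclusion

We have shown that efficient learning of linear classifiers with BILN takes about $\rho d/\epsilon$ expert labels, and we have located the exact limits of learning and distilling without an expert. The lower bounds are conditional on LWE and concern worst-case distributions. Guarantees for a handful of expert labels must therefore use structure beyond linear separability and bounded noise.

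It remains open to reduce the $d^{o(1)}$ gap to a polylogarithmic one when $\epsilon$ is comparable to $\rho$, and to treat that range under polynomial LWE alone.

# Supplementary Material

## A Proofs of the Upper Bounds

We use the following form of the VC bound (Blumer et al., 1989). Let a family of events have growth function $\Gamma$. With probability $1-\delta$, every event in the family that is missed by $N$ independent samples has probability $O\big((\ln\Gamma(2N)+\ln(2/\delta))/N\big)$.

### A.1 Proof of Theorem 1

If $\rho>1/2$, query all of $O((d/\epsilon)\log(1/\epsilon))$ examples and fit a consistent halfspace. The VC bound gives the claim.

Let $\rho\le1/2$. Then
$$P(\widetilde Y=g^*(\mathbf X)\mid\mathbf X)\ge\tfrac14,\qquad P(\widetilde Y\ne g^*(\mathbf X))\le\rho+R^*.\tag{1}$$
For a large constant $C_1$, run Algorithm 1 with
$$N=\lceil C_1(d/\epsilon)\ln^2(d/\epsilon)\rceil,\qquad J=\lceil9\ln N\rceil,\qquad M=\lceil C_1(d+\ln J)\rceil .$$
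Let $G=\{i:\tilde y_i=g^*(\mathbf x_i)\}$. This set is empty with probability at most $(3/4)^N\le0.1$. If it is nonempty, the algorithm does not abort.

*Queries.* Each query either fills a batch entry or permanently removes an index outside $G$. By (1), the expected number of queries is at most $JM+(\rho+R^*)N$, which is within the stated bound.

*Fitting $G$.* The weights on $G$ do not change while a batch is collected. Given the past, the batch is therefore an independent sample from the normalized weights on $G$. By the VC bound and a union bound over the rounds, with probability at least $0.9$ every $h_r$ has weighted error at most $1/4$ on $G$.

On this event, the final total weight of $G$ is at most $N(5/4)^J<2^{J/2}$. An index of $G$ on which at least half of the $h_r$ err would have weight at least $2^{J/2}$. So the majority vote $h$ is correct on all of $G$.

*Generalization.* The noisy sample misses the event $E_h=\{\widetilde Y=g^*(\mathbf X)\ne h(\mathbf X)\}$. As $h$ ranges over majorities of $J$ halfspaces, these events satisfy $\ln\Gamma(2N)=O(dJ\ln N)$. Except with probability $0.1$, it follows that
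$$P(E_h)=O(d\ln^2N/N)\le\epsilon/4 .$$
By (1), $\mathrm{err}(h)\le4P(E_h)\le\epsilon$. The total failure probability is at most $0.3$. ∎

### A.2 Proof of Proposition 1

By symmetry, assume $\rho_-\ge\rho_+$. Retain each observed label $+1$ with probability $1/(1-\rho_++\rho_-)$, and otherwise change it to $-1$. The new noise rates of both classes are at most
$$\eta=\frac{\rho_-}{1-\rho_++\rho_-}<\frac12 .$$
Lemma 1 gives a classifier $h$ that disagrees with the new labels with probability at most $\eta+\zeta/2$. This probability is at least $(1-\eta)\,\mathrm{err}(h)$. Hence $\mathrm{err}(h)\le\eta/(1-\eta)+\zeta=\epsilon^*+\zeta$. ∎

## B Proofs for the Hard Problems

### B.1 Proof of Lemma 2

Write $\|u\|_{\mathbb Z}$ for the distance from $u$ to the nearest integer. Set
$$\tau=n^{-2},\qquad \beta=n^{-4},\qquad \alpha=n^{-5},\qquad \kappa=1/\lceil\ln n\rceil,\qquad \Delta=\kappa\tau W .$$
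Thus $\beta=o(\Delta)$ and $\Delta\le\kappa/n$. Define the 2-Lipschitz function
$$\psi(u)=\|u\|_{\mathbb Z}-\tau|u|,$$
and two sets of scaling factors, $\Lambda_0=[1-\tau,1+\tau]$ and
$$\Lambda_1=\Big\{\lambda:\ |\lambda-1|\le(1-\kappa)\tau,\ \ \Big|\psi\Big(\frac{w+\Delta}{\lambda}\Big)\Big|\ge12\beta\ \text{ for all integers }|w|\le n\Big\}.$$

We first describe the sampler with real numbers. Given $m$, it takes a fresh pair $(\mathbf a,z)$ and proceeds as follows.

1. Draw $\mathbf v\in[0,1)^n$, $\xi\in[-\beta,\beta]$ and $\lambda\in\Lambda_m$ uniformly and independently.
2. Let $\mathbf c\in[-\frac12,\frac12)^n$ be congruent modulo $1$ to
$$\frac{(\mathbf a,-z)+\mathbf v}{q}+(0,\dots,0,\,m\Delta+\xi).$$
3. Put $\mathbf x=\mathbf c/\lambda$. Accept $\mathbf x$ if it lies in $\mathcal C=\{\|\mathbf x\|_\infty<1/(2+2\tau)\}$. Otherwise start again.

**Step 1: the size of $\Lambda_1$.** For $w=0$ we have $\psi(\Delta/\lambda)=(1-\tau)\Delta/\lambda\ge12\beta$, so no $\lambda$ is excluded.

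For $1\le|w|\le n$, the point $y=(w+\Delta)/\lambda$ is within $O(1/n)$ of $w$. There $\psi(y)=|y-w|-\tau|y|$ has two linear pieces, each with absolute slope at least $1/2$. Also $|dy/d\lambda|\ge1/2$. Each $w$ therefore excludes a set of length $O(\beta)$, and
$$|\Lambda_1|\ge2(1-\kappa)\tau-O(n\beta)=(1-o(1))\,2\tau.\tag{2}$$

**Step 2: densities.** For either kind of input, each coordinate of $\mathbf c$ is marginally uniform, and the first $n-1$ coordinates are independent. Rejection requires $|c_i|\ge\frac12-\tau$ for some $i$. The acceptance probability $Z_m$ is thus at least $1-2n\tau=1-2/n$.

Let $\phi_m$ be the density of $\mathbf c$. For $\mathbf x\in\mathcal C$ and $\lambda\in\Lambda_m$, the point $\lambda\mathbf x$ lies in $[-\frac12,\frac12)^n$. The accepted point has density
$$p_m(\mathbf x)=\frac1{Z_m|\Lambda_m|}\int_{\Lambda_m}\lambda^n\phi_m(\lambda\mathbf x)\,d\lambda,\qquad\mathbf x\in\mathcal C.\tag{3}$$
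For uniform input pairs, $\phi_m\equiv1$. The output is then uniform on $\mathcal C$ for both values of $m$.

From now on the inputs are LWE samples. Put $\mathbf s=(\mathbf s',1)$. Then
$$\langle\mathbf c,\mathbf s\rangle\equiv m\Delta+\xi+e'\pmod1,\qquad |e'|\le(B+n)/q\le\alpha,$$
where $e'$ is determined by $(\mathbf a,z,\mathbf v)$. Given these variables, $c_n$ is uniform on an arc of length $2\beta$. Averaging over $e'$, conditionally on $c_1,\dots,c_{n-1}$, gives
$$\frac{\mathbb 1\big[\|\langle\mathbf c,\mathbf s\rangle-m\Delta\|_{\mathbb Z}\le\beta-\alpha\big]}{2\beta}\le\phi_m(\mathbf c)\le\frac{\mathbb 1\big[\|\langle\mathbf c,\mathbf s\rangle-m\Delta\|_{\mathbb Z}\le\beta+\alpha\big]}{2\beta}.\tag{4}$$

**Step 3: the classifier.** Put $u=\langle\mathbf x,\mathbf s\rangle$. Every output satisfies
$$\lambda u=w+m\Delta+e\quad\text{for some integer }|w|\le n\text{ and some }|e|\le2\beta.\tag{5}$$

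If $m=0$, then $\|u\|_{\mathbb Z}\le|u-\lambda u|+|e|\le\tau|u|+2\beta$. Hence
$$\psi(u)\le2\beta.\tag{6}$$

If $m=1$, then $|u-(w+\Delta)/\lambda|\le3\beta$, so the definition of $\Lambda_1$ gives $|\psi(u)|\ge6\beta$. Moreover, $\|u\|_{\mathbb Z}\le(1-\kappa)\tau|u|+\Delta+2\beta$, which means $\psi(u)\le\kappa\tau(W-|u|)+2\beta$. Hence
$$\text{either}\quad\psi(u)\le-6\beta,\qquad\text{or}\quad\psi(u)\ge6\beta\ \text{ and }\ |u|\le W.\tag{7}$$

Let $I=\{u:|u|<W+1,\ \psi(u)>4\beta\}$. The function $\psi$ is concave between consecutive integers and nonpositive at integers. So $I$ is a union of at most $2W+2$ open intervals $(a_i,b_i)$ with disjoint closures, and $\psi=4\beta$ at all their endpoints. Define
$$f(\mathbf x)=\operatorname{sgn}\Big(-\prod_i(u-a_i)(u-b_i)\Big).$$
This polynomial has degree at most $4W+4$ in $\mathbf x$ and is positive exactly when $u\in I$. By (6) and (7), it is nonzero at every output. Property 1 follows from (6).

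**Step 4: comparing the densities.** Consider an output $\mathbf x$ for $m=1$ with $f(\mathbf x)=-1$. By (7), $\|u\|_{\mathbb Z}\le\tau|u|-6\beta$, and in particular $u\ne0$. The interval
$$\{\lambda u:\lambda\in\Lambda_0\}=[\,u-\tau|u|,\ u+\tau|u|\,]$$
therefore contains the $\beta$-neighborhood of an integer. Its length is at most $n\tau<1$, so it meets $\{y:\|y-\Delta\|_{\mathbb Z}\le\beta+\alpha\}$ in a set of length at most $2(\beta+\alpha)$.

Substituting (4) into (3), and using $\Lambda_1\subset\Lambda_0$, we obtain
$$p_0(\mathbf x)\ge\frac{(1-\tau)^n}{2\tau}\cdot\frac{\beta-\alpha}{\beta|u|},\qquad p_1(\mathbf x)\le\frac{(1+\tau)^n}{(1-2/n)|\Lambda_1|}\cdot\frac{\beta+\alpha}{\beta|u|}.$$
Since $n\tau=\alpha/\beta=1/n$, (2) shows that $p_1(\mathbf x)/p_0(\mathbf x)\le1+o(1)$, uniformly in $\mathbf x$, $\mathbf s$ and $W$. This is property 2.

**Step 5: the positive mass.** Let $m=1$. By (5),
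$$\|u\|_{\mathbb Z}\ge\|\lambda u\|_{\mathbb Z}-\tau|u|\ge\Delta-2\beta-\tau|u| .$$
Suppose that
$$|\langle\mathbf c,\mathbf s\rangle|\le\kappa W/8.\tag{8}$$
Then $|u|\le\kappa W/4$, so $\psi(u)\ge\Delta/2-2\beta>0$. By (7), $f(\mathbf x)=+1$. It remains to bound the probability of (8). Conditioning on acceptance lowers this probability by at most $2/n$.

Before conditioning, $S=\sum_{i<n}s_ic_i$ is a sum of independent centered uniform variables. Its density is symmetric and unimodal, and its variance is at most $n/12$. Chebyshev's inequality gives $P(|S|\le\sqrt n)\ge11/12$, and unimodality then gives
$$P(|S|\le1/4)\ge\frac{11}{48\sqrt n}.$$
If $|S|\le1/4$, then $|\langle\mathbf c,\mathbf s\rangle|\le3/4$, which forces $w=0$ in (5). In that case $|\langle\mathbf c,\mathbf s\rangle|\le\Delta+2\beta\le\kappa/8$, so (8) holds. For large $n$ we may thus take $\mu=1/(5\sqrt n)$.

If $W\ge\sqrt n\ln^2n$, then $\kappa W/\sqrt n\to\infty$. By Chebyshev's inequality, (8) then has probability $1-o(1)$. This proves property 3.

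**Step 6: finite precision.** Round each coordinate of $\mathbf x$ to the nearest multiple of $2^{-\lceil5\log_2n\rceil}$, and let $P_m$ be the law of the result. Rounding changes $u$ by at most $\beta/2$ and $\psi(u)$ by at most $\beta$. By the gaps in (6) and (7), it does not change $f$, and the polynomial stays nonzero. Properties 1 and 3 are preserved. Property 2 follows by integrating over each rounding cell.

To implement the sampler, allow at most $n$ attempts and draw each continuous variable to $n^2$ bits. All attempts fail with probability at most $(2/n)^n$. The limited precision matters only if one of polynomially many variables, each with polynomially bounded density, falls within $\mathrm{poly}(n)2^{-n^2}$ of one of polynomially many thresholds. The total variation error is therefore at most $2^{-n}$. ∎

### B.2 Proof of Lemma 3

The instance $\Phi_j(\mathbf x)$ determines both $j$ and $\mathbf x$. If $f_j(\mathbf x)=+1$, then $m=1$ by property 1, and the flip rate is $r_1$.

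If $f_j(\mathbf x)=-1$, then property 2 gives
$$t:=P(m=1\mid j,\mathbf x)\le\frac{K\pi}{K\pi+1-\pi}\le K\pi .$$
The flip rate is $t(1-r_1)+(1-t)r_0$. This is nondecreasing in $t$, because $r_0+r_1\le1$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 2

Draw the $k$ secrets uniformly and independently. Let $Q_j$ be the number of queries that the learner makes in block $j$, and put $L=\gamma/\theta$. We claim that, for each $j$,
$$P(Q_j\le L\text{ and }h\text{ breaks block }j)\le3\gamma.\tag{9}$$

Consider the following distinguisher for LWE. It draws the secrets of all other blocks itself. It generates $T$ noisy examples as in Sec. 3.3, using fresh challenge pairs for each example in block $j$, and it records every bit $m$. It then runs the learner for at most $T$ steps.

Queries outside block $j$ are answered with the known secrets. A query in block $j$ is handled as follows.

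1. If it brings the number of queries in this block above $L$, stop and reject.
2. Otherwise, if the example has $m=1$, stop and accept.
3. Otherwise, answer $-1$.

If the learner returns a circuit $h$, the distinguisher runs the sampler $n^3$ more times for each value of $m$, on fresh challenge pairs. It accepts if the two empirical laws of $h\circ\Phi_j$ are more than $1/(2n)$ apart in total variation. In all remaining cases it rejects.

Since $h$ has at most nine outputs, the estimated distance is accurate to $1/(3n)$ with probability $1-o(1)$. The numbers $\pi,r_0,r_1$ are hardwired to $n$ bits. All sampling inaccuracies together contribute $O((T+n^3)2^{-n})=o(1)$. The distinguisher has size at most $(Tn)^{C_0}$.

*LWE input.* Every answer given is correct, by property 1 of Lemma 2. We can thus couple the simulation with a real run so that the two agree until the simulation stops. Suppose the real run has $Q_j\le L$ and breaks block $j$. Then rule 1 is never triggered. Either rule 2 accepts, or the simulation obtains the same $h$ and accepts whenever its estimate is accurate. The acceptance probability is therefore at least the left side of (9), minus $o(1)$.

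*Uniform input.* The instances in block $j$ are now independent of their bits and noisy labels. Condition on all instances, all noisy labels, the other secrets and the learner's coins. The bits in block $j$ are then independent, and each equals $1$ with probability at most $\theta$.

All answers given in block $j$ equal $-1$. Under the conditioning, the learner's queries thus follow a fixed sequence until the simulation stops. By a union bound, rule 2 accepts with probability at most $L\theta=\gamma$. The two laws of $h\circ\Phi_j$ coincide, so the final test accepts with probability $o(1)$.

The distinguishing advantage is less than $\gamma$. The left side of (9) is therefore at most $2\gamma+o(1)$, which proves the claim.

Finally, Markov's inequality gives
$$\sum_jP(Q_j>L)\le Q/L\le\gamma k .$$
Together with (9), this shows that the expected number of broken blocks is at most $4\gamma k$. Some fixed choice of secrets satisfies the same bound. A second use of Markov's inequality completes the proof. ∎

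### C.2 Proof of Theorem 2

By symmetry, assume $\rho=\rho_-$. Suppose $\pi\le1/2$ and that $h$ does not break block $j$. Put $t=P_0^j(h\circ\Phi_j=+1)$. By properties 1 and 3, the error of $h$ conditional on block $j$ is at least
$$(1-\pi)t+\pi(\mu-t-1/n)\ \ge\ \pi(\mu-1/n).$$
The learner fails with probability at most $1/3$. Whenever the hard problem obeys the noise bounds and Proposition 2 applies, we therefore have
$$(1-8\gamma)\,\pi\,(\mu-1/n)>\epsilon\quad\Longrightarrow\quad Q>\gamma^2k/\theta.\tag{10}$$

**A general bound.** Suppose $\epsilon\le\rho\mu/8$, and choose
$$\gamma=\tfrac1{32},\qquad\pi=2\epsilon/\mu\le\rho/4,\qquad r_1=0,\qquad r_0=\rho/2 .$$
For large $n$ we have $K\le2$, so Lemma 3 bounds the two noise rates by $0$ and $\rho$. The premise of (10) holds, because $1/n=o(\mu)$.

A negative noisy label implies $m=0$, and $P(\widetilde Y=+1)\ge\rho/2$. Hence $\theta\le2\pi/\rho$. Using $k\ge d/(2d_0)$, we get
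$$Q\ \ge\ 2^{-13}\cdot\frac{\mu}{d_0}\cdot\frac{\rho d}{\epsilon}.\tag{11}$$

Now take $W=1$, so that $d_0=(n+1)^8$ and $\mu=1/(5\sqrt n)$. For large $n$ satisfying the hypotheses of Proposition 2, (11) gives
$$n^9\le\min\{d,\rho/\epsilon\}\quad\Longrightarrow\quad Q\ge\frac{\rho d}{n^9\epsilon}.\tag{12}$$

**Part (a).** Take $n=\lfloor d^{\zeta/9}\rfloor$. Then $(Tn)^{C_0}$ is polynomial in $n$, so Proposition 2 applies. The claim follows from (12).

**Part (b).** Take $n=\lceil(\ln T)^{2/c}\rceil$. For large $d$, we have $(Tn)^{C_0}\le2^{n^c}$, $T\le2^{n/2}$ and $n^9\le(\ln T)^A$. Again (12) gives the claim.

**Part (c).** Fix $c'\in(1/2,c)$, and take
$$n=\lceil(\ln d)^{1/c'}\rceil,\qquad W=\lceil\sqrt n\ln^2n\rceil .$$
Since $n^c/\ln d\to\infty$, Proposition 2 applies. Since $c'>1/2$,
$$\ln d_0=O(\sqrt n\ln^3n)=o(\ln d).$$
Also $\mu=1-o(1)$. If $\epsilon\le\rho/9$, the claim follows from (11).

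If $\rho/9<\epsilon\le(1-\zeta)\epsilon^*$, choose instead
$$\gamma=\zeta/16,\qquad\pi=\epsilon^*/K,\qquad r_1=\rho_+,\qquad r_0=0 .$$
Lemma 3 bounds the noise rates by $\rho_+$ and by $\epsilon^*(1-\rho_+)\le\rho_-$. The left side of the premise of (10) is $(1-\zeta/2-o(1))\epsilon^*$, which exceeds $\epsilon$. As $\theta\le1$, we obtain $Q>\gamma^2k=d^{1-o(1)}$. This exceeds $\rho d^{1-\zeta}/\epsilon$ for large $d$, because $\rho/\epsilon<9$. ∎

## D Proof of Theorem 3

**Part (a).** Put
$$\omega=\sqrt{\frac{\rho_+\rho_-}{(1-\rho_+)(1-\rho_-)}}<1,\qquad\text{so that}\qquad\iota^*=\frac{\omega^2}{1+\omega^2}.$$
Thin the data by retaining an example with probability $t_{\tilde y}$, where $\max(t_{+1},t_{-1})=1$ and
$$\frac{t_{+1}}{t_{-1}}=\sqrt{\frac{\rho_+(1-\rho_-)}{\rho_-(1-\rho_+)}}.$$
After thinning, the odds of a wrong label are at most $\omega$ at every instance of either class. All probabilities below refer to the thinned distribution.

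For any $\zeta'>0$, Lemma 1 gives a classifier $h$ with
$$p:=P(h\ne\widetilde Y)\le\frac{\omega}{1+\omega}+\zeta'.$$
The selector first thins. It then keeps the noisy label with probability $1$ if it agrees with $h$, and with probability $\omega$ otherwise.

The mass kept is $1-p+\omega p\ge\omega$. The mass kept with a wrong label is
$$P(\widetilde Y=h\ne g^*)+\omega P(\widetilde Y\ne h=g^*)\ \le\ \omega P(\widetilde Y=g^*\ne h)+\omega P(\widetilde Y\ne h=g^*)\ =\ \omega p .$$
The impurity is thus at most $\omega p/(1-p+\omega p)$. This function of $p$ is continuous and increasing, and it equals $\iota^*$ at $p=\omega/(1+\omega)$. A small enough constant $\zeta'$ gives the claim. The coverage under the original distribution is at least $\omega\min(t_{+1},t_{-1})$.

**Part (b).** Use the values of $n$ and $W$ from the proof of Theorem 2(c). Note that $\iota^*<1/2$.

Let $\Pi$ be the following law of $(m,\widetilde Y)$. The label $\widetilde Y$ equals $+1$ with probability $\rho_-$, and $2m-1$ is obtained by flipping $\widetilde Y$ independently with probability $\iota^*$. Put
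$$\pi_0=\Pi(m=1),\qquad r_1=\Pi(\widetilde Y=-1\mid m=1),\qquad r_0=\Pi(\widetilde Y=+1\mid m=0).$$
Then
$$\frac{r_1}{1-r_1}=\frac{(1-\rho_-)\iota^*}{\rho_-(1-\iota^*)}=\frac{\rho_+}{1-\rho_+},\qquad \pi_0(1-r_1)+(1-\pi_0)r_0=\rho_- .$$
The first identity gives $r_1=\rho_+$. Since $1-r_1>\rho_-$, the second gives $r_0\le\rho_-$, and so $r_0+r_1\le1$. By Lemma 3, the hard problem with these flip probabilities and $\pi=\pi_0/K$ obeys the bounds $\rho_\pm$.

Put $\gamma=\zeta^2/9$, and suppose that $Q<d^{1-\zeta}$. Then $Q\le\gamma^2k\le\gamma^2k/\theta$ for large $d$. Apply Proposition 2 to the nine-valued circuit
$$h(\mathbf X)=\big(\sigma(\mathbf X,+1),\ \sigma(\mathbf X,-1)\big).$$
For some choice of secrets, with probability at least $1/2$, it breaks at most $8\gamma k$ blocks. Fix such an $h$, and modify the joint law of $(h(\mathbf X),\widetilde Y,g^*(\mathbf X))$ in three steps.

1. Replace $g^*(\mathbf X)$ by $2m-1$. This costs at most $1-\mu=o(1)$ in total variation.
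2. Draw $\mathbf x$ from $P_0^j$ regardless of $m$. This costs at most $8\gamma+1/n$.
3. Replace $\pi$ by $\pi_0$. This costs $o(1)$.

In the resulting law, $h(\mathbf X)$ is independent of $(m,\widetilde Y)\sim\Pi$. Given $h(\mathbf X)$ and $\widetilde Y$, either label is wrong with probability at least $\iota^*$. The variable
$$V=\mathbb 1[\sigma\text{ assigns a wrong label}]-\iota^*\,\mathbb 1[\sigma\ne\perp]$$
therefore has nonnegative mean under this law.

The values of $V$ lie in an interval of length $1$. Under the true law, it follows that
$$\mathbb E V\ge-8\gamma-o(1)>-\zeta^2 .$$
Coverage at least $\zeta$ and impurity at most $\iota^*-\zeta$ would give $\mathbb EV\le-\zeta^2$. The algorithm thus fails with probability at least $1/2$, a contradiction. ∎
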